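\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\be}{\breve{\eta}}
\newcommand{\td}{\tilde{\delta}}
\newcommand{\ep}{\varepsilon}

\title{\bf Minimax Rates for FLEXOR and Generalized Overlap Estimands without Strict Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FLEXOR and generalized overlap weights maximize the effective sample size and stay bounded however small the propensity scores are. We show that their estimands nevertheless become harder to learn without strict positivity once there are three or more study-group combinations, and we determine the exact rate. Suppose that the numbers and target proportions of studies and groups are fixed, the outcome feature is bounded, the $p$ covariates have a density bounded above and below on a cube, the multiple propensity score is $\alpha$-H\"older, and the optimal effective sample size is of order $N$. For every $\alpha>0$, the minimax rate is
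\[
N^{-1/2}+N^{-\alpha/(\alpha+p)}(\log N)^{-(\alpha+2p)/(\alpha+p)}.
\]
Hence $\sqrt N$ estimation is possible if and only if $\alpha\ge p$, whereas $\alpha>p/2$ suffices for two groups in one study. The second term remains a lower bound when the outcome regression and covariate distribution are known, and for every tilting rule that always retains a fixed fraction of the optimal effective sample size. A single set of outcome-free, possibly negative weights attains the rate, and is semiparametrically efficient when $\alpha\ge p$. These weights use the constants of the model but require no smoothness of the outcome regression or covariate density.
\end{abstract}

\textbf{KEYWORDS}: Effective sample size; FLEXOR; Limited overlap; Minimax rate; Pseudo-population.

\section{Introduction}

Medical centers recruit different kinds of patients. In the breast cancer meta-analysis of \citet{GL}, 450 patients are spread over seven centers and two disease subtypes. A patient profile that is common at one center may be almost absent from another. For such a profile, several of the fourteen study-group probabilities are close to zero at the same time. Strict positivity, which requires all these probabilities to exceed a fixed constant, is therefore a doubtful assumption in meta-analysis.

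Without strict positivity, average treatment effects need not be estimable at the $\sqrt N$ rate \citep{KT}. A popular remedy is to change the target population. For two groups this leads to overlap weights \citep{Crump,LMZ}, and for several groups to generalized overlap weights \citep{LL} and matching weights \citep{Yoshida}. For multiple studies, \citet{GL} introduced the FLEXOR pseudo-population, which maximizes the effective sample size (ESS). They proved that its weights are uniformly bounded and established asymptotic normality under a parametric multiple propensity score (MPS). They left open whether $\sqrt N$ inference survives when the MPS is learned flexibly.

Existing theory does not answer this question. \textit{First}, the classical efficiency theory for estimated weights \citep{HIR} and the usual treatment-effect guarantees of debiased machine learning \citep{DML} assume strict positivity. \textit{Second}, the two-group overlap estimand is special. It is a ratio of quadratic functionals \citep{R08}, and the propensity error enters its one-step remainder as an exact square \citep[e.g.,][]{Okubo}. \textit{Lastly}, weights are chosen before the outcomes are examined and are then used for many estimands, so their guarantees should not depend on the smoothness of any outcome regression.

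We determine the minimax rate, including its logarithmic factor, for FLEXOR estimands with fixed study and group proportions and at least three study-group combinations. The model has an $\alpha$-H\"older MPS, a $p$-dimensional covariate density bounded above and below, a bounded outcome feature, and an optimal ESS of order $N$. The efficiency bound is uniformly bounded over this model, yet $\sqrt N$ estimation requires $\alpha\ge p$. The cause is a singularity of the optimal tilting function where two probabilities vanish together. It cannot occur with two groups in one study, and every rule that always retains a fixed fraction of the optimal ESS shares it. Conversely, we construct outcome-free weights that attain the minimax rate for all $\alpha>0$ and are efficient for every bounded outcome feature when $\alpha\ge p$.

Our proofs build on the use of polynomial approximation and moment matching for nonsmooth functionals \citep{LNS,CL,WY}. \citet{Zeng} applied moment matching to treatment effects with discrete covariates under strict positivity. The exponent $\alpha/(\alpha+p)$ appears in Hellinger density estimation \citep{Birge}. The closest result known to us is that of \citet{HJWW}, who obtained the rate $(N\log N)^{-\alpha/(\alpha+p)}+N^{-1/2}$ for differential entropy when $\alpha\le2$ and smoothness is measured in an integrated norm. Since our threshold is $\alpha=p$, we need all orders of smoothness. We handle them by a self-consistent weighting of local polynomial fits, in the spirit of Lewis weights \citep{CP}. The exact logarithm comes from a multiresolution truncation, related to that of \citet{R17}, applied to polynomials of degree proportional to $\log N$.

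Section~\ref{S:setup} gives the notation and describes the pseudo-populations with nearly optimal ESS. Section~\ref{S:main} presents the minimax rate, the optimal weights, and the consequences for machine learning. Section~\ref{S:end} discusses limitations. All proofs are in the Supplementary Materials that follow.

\section{Pseudo-populations with Nearly Optimal Effective Sample Size}\label{S:setup}

\subsection{Notation and assumptions}

We observe $N$ independent copies of $(S,Z,X,Y)$, consisting of a study $S\in\{1,\dots,J\}$, a group $Z\in\{1,\dots,K\}$, covariates $X\in[0,1]^p$ with density $f$, and a possibly multivariate outcome $Y$. We call $A=(S,Z)$ the \textit{cell} and number the cells $1,\dots,m$, where $m=JK$. The MPS is the vector $\delta(x)$ with entries $\delta_a(x)=P(A=a\mid X=x)$.

Fix study proportions $\gamma_s>0$ and group proportions $\theta_z>0$, and put $\pi_a=\gamma_s\theta_z$ for $a=(s,z)$. A \textit{tilting rule} is a positive measurable function $\eta$ on the open probability simplex. It defines a pseudo-population in which $S$, $Z$ and $X$ are independent, with $S\sim\gamma$, $Z\sim\theta$, and covariate density proportional to $\eta(\delta(x))f(x)$.

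Let $\Phi$ be an outcome feature with values in $[0,1]$. For the lower bounds, we assume that it takes the values 0 and 1. Write $\mu_a(x)=\E[\Phi(Y)\mid A=a,X=x]$ and $\bar\mu_z=\sum_s\gamma_s\mu_{sz}$. The estimand is
\begin{equation}\label{E:estimand}
\lambda_\eta^{(z)}=\frac{\E[\eta(\delta(X))\,\bar\mu_z(X)]}{\E[\eta(\delta(X))]}.
\end{equation}
Under the stable unit treatment value and study-specific unconfoundedness assumptions of \citet{GL}, this is the pseudo-population mean of $\Phi(Y^{(z)})$, where $Y^{(z)}$ is the potential outcome in group $z$.

The model $\Pc(\alpha,B)$ consists of the distributions satisfying three conditions.
\begin{enumerate}[label=(\Alph*)]
\item \textbf{Covariates}: $B^{-1}\le f\le B$.
\item \textbf{Smooth positive MPS}: Each $\delta_a$ is positive. Its derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded by $B$, and those of order $k$ are $(\alpha-k)$-H\"older with constant $B$.
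\item \textbf{Substantial ESS}: $\E[\be(\delta(X))]\ge B^{-1}$, with $\be$ defined in (\ref{E:flexor}).
\end{enumerate}
There is no uniform lower bound on $\delta_a$ and no restriction on the conditional law of $Y$. Throughout, $N$ is large, and $B$ exceeds a constant depending on $(\alpha,p,\pi)$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\alpha,B,p,\pi)$ and the tilting rule.

\subsection{Competitive tilting rules}

\paragraph{Effective sample size} For $t\in(0,\infty)^m$, define
\begin{equation}\label{E:flexor}
\be(t)=\Bigl(\sum_{a=1}^m\frac{\pi_a^2}{t_a}\Bigr)^{-1},\qquad r_a(t)=\frac{\be(t)}{t_a},\qquad \rho_a(t)=\pi_ar_a(t),
\end{equation}
and set $\be(t)=0$ if some $t_a=0$. With all rules evaluated at $\delta(X)$, the ESS of $\eta$ is
\[
\mathcal{Q}(\eta)=N\,(\E\eta)^2\big/\,\E[\eta^2/\be].
\]
By the Cauchy--Schwarz inequality, its maximum $N\E\be$ is attained at $\eta=\be$ \citep[Theorem~2.1]{GL}. This is the FLEXOR rule for the given proportions, and its unnormalized weights are $\rho_A(\delta(X))\le1/\pi_A$. Equal $\pi_a$ give generalized overlap weights. We write $\lambda^{(z)}$ for (\ref{E:estimand}) with $\eta=\be$.

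\paragraph{Nearly optimal rules} Call $\eta$ \textit{competitive} if there is $c>0$ such that $\mathcal{Q}(\eta)\ge c\,\mathcal{Q}(\be)$ for every finitely supported distribution of $\delta(X)$.

\begin{proposition}\label{P:comp}
A tilting rule is competitive if and only if $\eta(t)\asymp\min_at_a$ on the open simplex.
\end{proposition}

FLEXOR, generalized overlap and matching weights are therefore competitive. When $m\ge3$, two coordinates $t_1$ and $t_2$ can vanish together. A competitive rule then tends to zero along both axes but grows linearly along the diagonal $t_1=t_2$. It has no linear approximation at that corner.

\section{Optimal Meta-analyses of Group Potential Outcomes}\label{S:main}

Define
\[
\xi_N=\Bigl(\frac{\log N}{N}\Bigr)^{\alpha/(\alpha+p)}\frac{1}{(\log N)^2}.
\]
Our main result follows from Theorems~\ref{T:lower} and~\ref{T:upper} below. Infima are over all estimators, including randomized ones.

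\begin{theorem}\label{T:main}
Let $m\ge3$. For every $\alpha>0$, $p\ge1$ and group $z$,
\[
\inf_{\hat\lambda}\ \sup_{\Pc(\alpha,B)}\E\bigl|\hat\lambda-\lambda^{(z)}\bigr|\ \asymp\ N^{-1/2}+\xi_N.
\]
In particular, the minimax rate is $N^{-1/2}$ if and only if $\alpha\ge p$.
\end{theorem}

\subsection{A lower bound for all competitive rules}

\begin{theorem}\label{T:lower}
Let $m\ge3$ and let $\eta$ be competitive.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Minimax lower bound}:
$\inf_{\hat\lambda}\sup_{P\in\Pc(\alpha,B)}P\{|\hat\lambda-\lambda_\eta^{(z)}|\ge c(N^{-1/2}+\xi_N)\}\ge1/3$.
\item \textbf{Almost known nuisance functions}: The same bound, with threshold $c\,\xi_N$, holds over a submodel with the following properties. The covariates are uniform, the law of $Y$ given $(A,X)$ is known, each $\mu_a$ is infinitely differentiable, and $\|\delta-\delta^\circ\|_\infty\le C\xi_N\log^2N$ for a known MPS $\delta^\circ$ depending on $N$.
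\end{enumerate}
\end{theorem}

\paragraph{Remark} (i) For $\alpha$ slightly below $p$, Part (2) shows that $\sqrt N$ estimation can be impossible even with the exact outcome regression, the exact covariate law, and an MPS estimate of uniform error $N^{-0.49}$. The familiar $o(N^{-1/4})$ condition on nuisance errors in $L^2$ is thus insufficient for \textit{any} method. (ii) The bounds also hold for a difference of two group means, since we may set $\Phi(Y)=0$ in the other group. (iii) They hold for a meta-analysis of $J\ge3$ randomized trials with known equal allocation. It suffices to apply the construction in the proof to the study probabilities.

\subsection{Outcome-free weights attaining the bound}\label{S:weights}

Put $\ell=\log N$. Choose $h\asymp(\ell/N)^{1/(\alpha+p)}$ with $1/h$ an integer, and set $\ep=h^\alpha$. Then
\begin{equation}\label{E:scales}
N\ep h^p\asymp\ell,\qquad \xi_N\asymp\ep/\ell^2.
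\end{equation}
Partition $[0,1]^p$ into \textit{level-$j$ cubes} of side $2^{-j}h$, and let $I_j(x)$ be the one containing $x$. Let $\Vc$ be the space of polynomials of degree less than $\alpha$. For a positive function $e$, define
\[
\Kc_j(x;e)=\sup\Bigl\{Q(x)^2:\ Q\in\Vc,\ \int_{I_j(x)}Q^2/e\le1\Bigr\}.
\]
We also use integers $M\asymp\ell$ and $D\asymp\ell$, specified in Lemma~\ref{L:multi}, and a side length $h_1$ such that $h/h_1$ is an integer and
\begin{equation}\label{E:h1}
h_1^\alpha\asymp\ep/\ell^2\quad\text{if }\alpha<p,\qquad\qquad h_1^p\asymp h^p\ell^{-3/4}\quad\text{if }\alpha\ge p.
\end{equation}

For a sample of expected size $n'$, the \textit{local fit} on a cube $I$ with variance function $e$ is the least squares fit from $\Vc$ with weights $1/e(X_i)$. It is replaced by zero unless
\begin{equation}\label{E:gram}
\frac1{n'}\sum_{X_i\in I}\frac{Q(X_i)^2}{e(X_i)}\ge\frac1{2B}\int_I\frac{Q^2}{e}\qquad\text{for all }Q\in\Vc.
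\end{equation}

\paragraph{A four-step procedure} Let $n=(N-N^{2/3})/3$. Take three disjoint folds with independent Poisson$(n)$ sizes, called the pilot, training and evaluation folds. Unused subjects receive weight zero. If the sizes sum to more than $N$, all subjects do.

\begin{itemize}
\item \textbf{Step I}\quad From the pilot fold, compute the estimates $\td_a$ of Lemma~\ref{L:pilot}.

\item \textbf{Step II}\quad For each cell $a$, solve
\begin{equation}\label{E:width}
w_a(x)^2=\ep h^p\sum_{j=0}^M2^{-j(p+\alpha)}\,\Kc_j(x;\td_a+w_a)
\end{equation}
by iteration from $w_a=\ep$. The function $w_a$ measures the local uncertainty about $\delta_a$. Put $e_a=\td_a+w_a$, and let $u_a=(\delta_a-\td_a)/w_a$ be the unknown standardized error.

\item \textbf{Step III}\quad Lemma~\ref{L:poly} defines a set $\mathcal{R}$ of \textit{regular} points, where every $\td_b/w_b$ is large. It also gives polynomials $P_{a,x}(u_1,\dots,u_m)$ of degree at most $D$. These approximate the nonlinear part of $r_a$ at regular points, and all of $r_a$ elsewhere.

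\item \textbf{Step IV}\quad Regress the residuals $\I(A_i=b)-\td_b(X_i)$ of the training fold on the covariates in two ways. Let $U_b$ be the local fit with $e=1$ on cubes of side $h_1$. Next, assign the training subjects independently and uniformly to $D$ subfolds. Let $V^{(l)}_{b,j}(x)$ be the local fit of subfold $l$ on $I_j(x)$ with $e=e_b$, divided by $w_b(x)$, and put $V^{(l)}_{b,-1}=0$. Estimate a monomial $u_{b_1}\cdots u_{b_d}$ at $x$ by
\begin{equation}\label{E:mono}
\sum_{\substack{j_1,\dots,j_d\ge0\\ j_1+\dots+j_d\le M}}\ \prod_{l=1}^d\bigl(V^{(l)}_{b_l,j_l}-V^{(l)}_{b_l,j_l-1}\bigr)(x).
\end{equation}
Substituting these estimates into $P_{a,x}$ gives $\hat P_a(x)$. Set
\begin{equation}\label{E:rhat}
\hat r_a(x)=\I(x\in\mathcal{R})\Bigl\{r_a(\td(x))+\sum_b\partial_br_a(\td(x))\,U_b(x)\Bigr\}+\hat P_a(x).
\end{equation}
\end{itemize}

A subject in the evaluation fold receives the weight $\hat\rho_i=\pi_{A_i}\hat r_{A_i}(X_i)$. Rotating the roles of the folds cyclically gives weights in all three. No outcomes have been used. The estimator is the usual weighted mean
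\begin{equation}\label{E:est}
\bar\Phi_z=\frac{\sum_i\hat\rho_i\,\Phi(Y_i)\,\I(Z_i=z)}{\sum_i\hat\rho_i\,\I(Z_i=z)},
\end{equation}
clipped to $[0,1]$ and set to zero if the denominator vanishes.

\begin{theorem}\label{T:upper}
Let $m\ge2$, and suppose that $\alpha$ and $B$ are known. For every feature $\Phi$ with values in $[0,1]$ and every group $z$, estimator (\ref{E:est}) has the following properties.
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Uniform rate}: $\sup_{\Pc(\alpha,B)}\E|\bar\Phi_z-\lambda^{(z)}|\le C(N^{-1/2}+\xi_N)$.
\item \textbf{Efficiency}: If $\alpha\ge p$, then for each fixed $P\in\Pc(\alpha,B)$,
\[
\bar\Phi_z-\lambda^{(z)}=\frac1N\sum_{i=1}^N\varphi_z(A_i,X_i,Y_i)+o_p(N^{-1/2}).
\]
Here $\varphi_z$ is the nonparametric efficient influence function. With $\rho=\rho_A(\delta(X))$,
\begin{equation}\label{E:eif}
\varphi_z=\frac{\theta_z^{-1}\rho\,\I(Z=z)\{\Phi(Y)-\mu_A(X)\}+\rho^2\{\bar\mu_z(X)-\lambda^{(z)}\}}{\E[\be(\delta(X))]}.
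\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Group comparisons} When $\alpha\ge p$, Part (2) gives joint asymptotic normality for finitely many groups and bounded features. By the delta method, the same weights are then efficient for smooth functions of these means, such as contrasts, covariances and correlations of bounded nondegenerate outcomes. Also, $|\varphi_z|\le C$ throughout the model. The slow rate for $\alpha<p$ is thus not caused by a large efficiency bound.

\subsection{Two cells, buffered rules, and machine learning}

The singularity is absent when $m=2$. For $m\ge3$ it can be removed by changing the target to that of the \textit{buffered} rule
\[
\eta_\tau(t)=\be(t_1+\tau,\dots,t_m+\tau)\prod_{a=1}^m\frac{t_a}{t_a+\tau},\qquad\tau>0.
\]
Write $\pi_*=\min_a\pi_a$. The next result uses the cross-fitting and undersmoothing idea of \citet{NR}.

\begin{proposition}\label{P:smooth}
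The buffered rule always satisfies $\mathcal{Q}(\eta_\tau)\ge\mathcal{Q}(\be)-N\tau/\pi_*^2$. Suppose either that $m=2$ and $\eta=\be$, or that $\eta=\eta_\tau$ for a fixed $\tau\le\pi_*^2/(2B)$. Then there are outcome-free weights for which
\[
\sup_{\Pc(\alpha,B)}\E|\bar\Phi_z-\lambda_\eta^{(z)}|\lesssim N^{-1/2}+(\log N/N)^{\alpha/p}.
\]
\end{proposition}

For $m\ge3$ and $p/2<\alpha<p$, the FLEXOR estimand is therefore not $\sqrt N$-estimable. Yet a pseudo-population that gives up an arbitrarily small fixed fraction of its ESS has $\sqrt N$-estimable means. This agrees with Theorem~\ref{T:lower} because $\eta_\tau$ is not competitive: its relative loss can be large when the optimal ESS is much smaller than $N\tau$.

An investigator who keeps the FLEXOR target and uses a generic learner should measure the MPS error in Hellinger distance. Let $\hat\delta$ be a positive MPS estimate and let $\hat\mu_a$ take values in $[0,1]$, both cross-fitted over a fixed number of equal folds. For each fold, with the estimates held fixed, put
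\[
H^2=\E\sum_a\bigl\{\hat\delta_a(X)^{1/2}-\delta_a(X)^{1/2}\bigr\}^2,\qquad \Delta^2=\E\{\hat\mu_A(X)-\mu_A(X)\}^2,
\]
and take the largest values over the folds. Let $\hat\lambda$ set to zero the sample mean of the numerator of (\ref{E:eif}), with these estimates plugged in.

\begin{proposition}\label{P:dml}
Assume only (C) and $\delta_a>0$ for all $a$. If $H$ and $\Delta$ tend to zero in probability, then
\[
\hat\lambda-\lambda^{(z)}=\frac1N\sum_{i=1}^N\varphi_z(A_i,X_i,Y_i)+O_p(H^2+H\Delta)+o_p(N^{-1/2}).
\]
\end{proposition}

Since $H^2$ is at most the excess multinomial log loss, it suffices for $\sqrt N$ inference that this excess loss and $\Delta^2$ are both $o_p(N^{-1/2})$. In the submodel of Theorem~\ref{T:lower}(2), the estimate $\hat\delta=\delta^\circ$ has $H^2\lesssim\xi_N\log^2N$. There, no method improves on the $H^2$ term by more than a factor of order $\log^2N$. This is a structure-agnostic limit in the spirit of \citet{BKW}.

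\section{Conclusion}\label{S:end}

Bounded weights control the variance of a weighted comparison, but they do not make its target population easy to learn. With three or more cells, maximizing the ESS forces a singularity into the estimand. In the model $\Pc(\alpha,B)$, its cost is exactly the term $\xi_N$.

The results have several limitations. The number of cells and the proportions $(\gamma,\theta)$ are fixed, so we do not analyze the further optimization of these proportions proposed by \citet{GL}. The lower bound concerns the target defined by the true MPS rather than by a fitted one. It also measures smoothness on the probability scale, since a H\"older ball of log odds would imply strict positivity. The optimal weights may be negative and depend on $\alpha$ and $B$. They establish what is attainable, and we have not studied their numerical performance. Adaptation to $\alpha$, and the dependence of the rate on a growing number of studies, remain open.

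\appendix
\section*{Supplementary Materials}

\section{Competitive rules and the lower bound}

\begin{proof}[Proof of Proposition~\ref{P:comp}]
Clearly $\be(t)\asymp\min_at_a$. If $c\le\eta/\be\le C$, then $\mathcal{Q}(\eta)\ge N\E\eta/C\ge(c/C)\mathcal{Q}(\be)$.

Conversely, rescale $\eta$ so that it equals $\be$ at the barycenter $t^\circ$. For another point $t$, let $r=\eta(t)/\be(t)$. Choose the law on $\{t^\circ,t\}$ for which $P(t^\circ)\be(t^\circ)=rP(t)\be(t)$. Then $\mathcal{Q}(\eta)/\mathcal{Q}(\be)=4r/(1+r)^2$. If this is at least $c$, then $c/4\le r\le4/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
For the threshold $cN^{-1/2}$, take $X$ and $\delta$ uniform, and let $\Phi(Y)$ be an independent Bernoulli variable with mean $1/2$ or $1/2+c'N^{-1/2}$. The usual two-point argument applies. It remains to prove Part (2).

\textit{The submodel.} Let $\chi(x)\in[0,1]$ be a smooth function that equals 0 for $x_1\le1/3$ and 1 for $x_1\ge2/3$. Let $X$ be uniform, and let $\Phi(Y)$ be Bernoulli$(\chi(X))$ given $(A,X)$, with $Y$ supported on two fixed points. Put
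\[
\delta^\circ=(1-\chi)\Bigl(\frac1m,\dots,\frac1m\Bigr)+\chi\Bigl(\frac1N,\frac1N,\frac{1-2/N}{m-2},\dots,\frac{1-2/N}{m-2}\Bigr).
\]
At least $h^{-p}/4$ level-0 cubes lie in $\{x_1\ge2/3\}$. Fix a nonzero smooth bump $0\le\phi\le1$ supported in $(0,1)^p$, and let $\phi_I$ be its rescaling to such a cube $I$. On $I$, set
\[
\delta=\delta^\circ+\ep\phi_I\cdot(u_I,\,v_I,\,-u_I-v_I,\,0,\dots,0),\qquad(u_I,v_I)\in[0,1]^2.
\]
Elsewhere set $\delta=\delta^\circ$. Since $\ep=h^\alpha$, condition (B) holds. Condition (C) holds because $\delta$ is uniform on $\{x_1\le1/3\}$. Moreover, $\|\delta-\delta^\circ\|_\infty\le2\ep$.

The function $G(u_I,v_I)=h^{-p}\int_I\eta(\delta)$ is the same for all perturbed cubes. On these cubes, $\min_a\delta_a=N^{-1}+\ep\phi_I\min(u_I,v_I)$. Proposition~\ref{P:comp} gives
\begin{equation}\label{E:G}
c\,\ep\min(u,v)\le G(u,v)\le C\ep\sqrt{uv}+C/N.
\end{equation}

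\textit{Two priors.} In this proof, $D=\lceil C_1\ell\rceil$ for a large constant $C_1$. Let $L_y$ be the Lagrange polynomials for the nodes $y\in\{0,\frac12,1^2,2^2,\dots,D^2\}$, and let $\kappa\in(0,\frac12)$. For $1\le k\le D$,
\[
\prod_{1\le j\le D,\ j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2(D!)^2}{(D-k)!\,(D+k)!}\le2.
\]
Hence
\[
|L_{k^2}(\kappa)|\le\frac{\kappa}{k^2}\cdot\frac{1/2}{k^2-1/2}\cdot2\le\frac{2\kappa}{k^4},\qquad
|L_{1/2}(\kappa)|\le2\kappa\prod_{j\ge1}\frac{j^2}{j^2-1/2}\le C\kappa,
\]
and $|L_0(\kappa)|\le1$. In particular, $\sum_y|L_y(\kappa)|\sqrt y\le C\kappa$.

Let $\sigma$ be the signed measure on $[0,1]$ with mass 1 at $\kappa/D^2$ and mass $-L_y(\kappa)$ at each $y/D^2$. It has total variation at most $C$ and annihilates polynomials of degree at most $D$. Apply the lower bound in (\ref{E:G}) at $(\kappa/D^2,\kappa/D^2)$ and the upper bound at the other atoms of $\sigma\otimes\sigma$. This yields
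\[
\int G\,d(\sigma\otimes\sigma)\ge\frac{\ep}{D^2}\bigl(c\kappa-C\kappa^{3/2}\bigr)-\frac CN\gtrsim\frac{\ep}{\ell^2}
\]
for a small constant $\kappa$. Let $\nu_1$ and $\nu_0$ be the normalized positive and negative parts of $\sigma\otimes\sigma$. They have the same moments up to total degree $D$, and $\int G\,d(\nu_1-\nu_0)\gtrsim\xi_N$. Under hypothesis $k\in\{0,1\}$, draw the pairs $(u_I,v_I)$ independently from $\nu_k$.

\textit{The hypotheses are indistinguishable.} The outcomes add no information, and the covariates have the same law under both hypotheses. Given the covariates, the cell labels in different cubes are independent.

Consider a cube with $n_I$ subjects. The law of each label is a fixed measure plus a signed measure that is linear in $(u_I,v_I)$ and has norm at most $4\ep$. Expand the product over the $n_I$ subjects. Terms with at most $D$ perturbation factors have the same mean under $\nu_0$ and $\nu_1$. Terms with $k$ such factors have total norm at most $\binom{n_I}{k}(4\ep)^k$. Since $\E\binom{n_I}k\le(Nh^p)^k/k!$, the total variation distance between the two laws of the data is at most
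\[
h^{-p}\sum_{k>D}\frac{(4N\ep h^p)^k}{k!}.
\]
By (\ref{E:scales}), this tends to zero if $C_1$ is large enough.

\textit{The estimands are separated.} Let $W=h^p\sum_IG(u_I,v_I)$. Then
\[
\lambda_\eta^{(z)}=1-\frac{a_0}{a_1+W},
\]
where $a_0=\int\eta(\delta^\circ)(1-\chi)$ and $a_1$ is the integral of $\eta(\delta^\circ)$ outside the perturbed cubes. We have $c\le a_0\le a_1\le C$ and $0\le W\le C$, so $\lambda_\eta^{(z)}$ increases in $W$ with slope at least $c$.

The two prior means of $W$ differ by at least $c\,\xi_N$. Its standard deviation under either prior is $O(\ep h^{p/2})=o(\xi_N)$. Thus $\lambda_\eta^{(z)}$ concentrates within $o(\xi_N)$ of two values that are at least $c\,\xi_N$ apart. Comparing $\hat\lambda$ with their midpoint gives a test, and the two error probabilities of any test sum to at least $1-o(1)$. Under one of the priors, therefore, $|\hat\lambda-\lambda_\eta^{(z)}|\ge c\,\xi_N/4$ with probability at least $1/2-o(1)$.
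\end{proof}

\section{Lemmas for the upper bound}

We analyze the procedure on an infinite i.i.d.\ sequence. It differs from the actual procedure with probability at most $\exp(-cN^{1/3})$. The folds are then independent Poisson processes. So are the subfolds of a fold, and so are restrictions to disjoint cubes.

\begin{lemma}[Pilot]\label{L:pilot}
There are estimates $\td_a$ with values in $[0,1]$ that agree on each level-0 cube with a function in the H\"older ball of (B), such that with probability $1-O(N^{-2})$,
\begin{equation}\label{E:pilot}
\int_I\bigl(\td_a^{1/2}-\delta_a^{1/2}\bigr)^2\lesssim\ep h^p\qquad\text{for all $a$ and all level-0 cubes $I$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$ and $I$. Classify the $[0,1]$-valued functions of the H\"older ball by their Taylor coefficients at a corner of $I$, rounded to multiples of $\ep$. Choosing one function from each class gives a set $\mathcal{G}$ of size at most $N^C$. Some $g_0\in\mathcal{G}$ is within $C\ep$ of $\delta_a$ on $I$.

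Flip each indicator $\I(A_i=a)$ independently with probability $\ep$. A success probability $g$ becomes $g^\ep=\ep+(1-2\ep)g$. Let $\Lambda(g)$ be the Bernoulli likelihood of the flipped indicators in $I$, and let $\td_a$ maximize it over $\mathcal{G}$. Since $g_0^\ep\in[\ep,1-\ep]$, the exponential formula for Poisson processes gives
\[
\E\frac{\Lambda(\delta_a)}{\Lambda(g_0)}\le\exp(Cn\ep h^p)\le N^C,\qquad
\E\Bigl(\frac{\Lambda(g)}{\Lambda(\delta_a)}\Bigr)^{1/2}\le\exp\Bigl\{-\frac n{2B}\int_I\bigl(\sqrt{g^\ep}-\sqrt{\delta_a^\ep}\bigr)^2\Bigr\}.
\]
Apply Markov's inequality to both ratios, take a union bound over $\mathcal{G}$, and use $\Lambda(\td_a)\ge\Lambda(g_0)$. With probability at least $1-N^{-3}$, the last integral is $O(\ell/N)$ at $g=\td_a$. Finally, use $|\sqrt{g^\ep}-\sqrt g|\le\sqrt\ep$, relation (\ref{E:scales}), and a union bound over $a$ and $I$.
\end{proof}

Until the end of the proof of Theorem~\ref{T:upper}, we condition on a pilot fold satisfying (\ref{E:pilot}). Define
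\[
\omega=\sum_bw_b^2/e_b,\qquad\omega_*=\min\bigl(\omega,\ \min_be_b\bigr).
\]

\begin{lemma}[Local uncertainty]\label{L:width}
The iteration in Step II converges to a solution of (\ref{E:width}). There is a constant $C_0\ge1$ such that, for every level-0 cube $I$,
\[
\ep\le w_a\lesssim\sqrt\ep,\qquad\int_I\omega\lesssim\ep h^p,\qquad|\delta_a-\td_a|\le C_0w_a.
\]
In particular, $\delta_a\le C_0e_a$. None of the constants depends on $M$.
\end{lemma}

\begin{proof}
Drop the subscript $a$. On a level-$j$ cube $I'$, the function $\Kc_j(\cdot;e)$ is the sum of squares of an orthonormal basis of $\Vc$ in $L^2(I',dx/e)$. Hence $\int_{I'}\Kc_j/e=\dim\Vc$. It is increasing in $e$. If $\ep\le e\le2$, equivalence of norms on $\Vc$ gives
\begin{equation}\label{E:K}
\ep/|I'|\le\Kc_j\le C/|I'|.
\end{equation}
Thus the iteration is monotone and maps functions with values in $[\ep,1]$ to functions with values in $[\ep,C\sqrt\ep]$. Its iterates increase to a limit. The Gram matrices converge by dominated convergence, so the limit solves (\ref{E:width}). Since $I$ contains $2^{jp}$ level-$j$ cubes,
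\[
\int_Iw^2/e=\ep h^p\dim\Vc\sum_{j\le M}2^{-j\alpha}\lesssim\ep h^p.
\]

On $I$, write $\delta-\td=Q+O(\ep)$ with $Q\in\Vc$, and define $R\ge0$ by $\int_IQ^2/e=R^2\ep h^p$. The term $j=0$ of (\ref{E:width}) gives $|Q|\le Rw$. Therefore $\delta\lesssim(1+R)e$ and
\[
(\delta-\td)^2/e\lesssim(1+R)\bigl(\delta^{1/2}-\td^{1/2}\bigr)^2.
\]
Integrating, and using (\ref{E:pilot}) and $e\ge\ep$, we obtain $R^2\lesssim1+R$. So $R\lesssim1$ and $|\delta-\td|\lesssim w$.
\end{proof}

Call a coordinate $b$ \textit{regular at $x$} if $\td_b(x)\ge4mC_0w_b(x)$. Let $\mathcal{R}$ be the set of points at which every coordinate is regular. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. Direct differentiation of (\ref{E:flexor}) gives
\begin{equation}\label{E:deriv}
0\le\partial_b\be\le\frac{\be}{t_b}\le C,\qquad|\partial_b^2\be|\le\frac{2\be}{t_b^2},\qquad|\partial_br_a|\le\frac{r_a}{t_b}.
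\end{equation}

\begin{lemma}[Polynomial approximation]\label{L:poly}
For each $a$ and $x$ there is a polynomial $P_{a,x}$ of degree at most $D$, determined by the pilot, with $\|P_{a,x}\|_1\le C^D\omega_*/e_a$ and the following property. If $t_b=\td_b+w_bu_b\ge0$ and $|u_b|\le C_0$ for all $b$, then
\[
\Bigl|\be(t)-t_a\Bigl[\I(x\in\mathcal{R})\bigl\{r_a(\td)+\nabla r_a(\td)'(t-\td)\bigr\}+P_{a,x}(u)\Bigr]\Bigr|\lesssim\frac{\omega}{D^2}.
\]
All pilot quantities are evaluated at $x$.
\end{lemma}

\begin{proof}
\textit{Regular points.} On the complex polydisc $|t_b-\td_b|\le\td_b/2$, we have $\operatorname{Re}(1/t_b)\ge2/(3\td_b)$. So $r_a$ is holomorphic there and bounded by $3r_a(\td)$. Put $\zeta=\sum_b2w_b/\td_b\le1/(2C_0)$. By Cauchy's estimates, the Taylor coefficients of degree $k$ in $u$ have absolute sum at most $3r_a(\td)\zeta^k$.

Let $P_{a,x}$ consist of the terms of degrees $2,\dots,D$. Then $\|P_{a,x}\|_1\lesssim r_a(\td)\zeta^2$, and the remainder is $O(2^{-D}r_a(\td)\zeta^2)$. Both claims follow because $t_a\lesssim e_a$ and
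\[
e_ar_a(\td)\zeta^2\lesssim\zeta^2\min_b\td_b\lesssim\omega_*.
\]

\textit{Other points.} Let $t_b$ range over $[\td_b-C_0w_b,\td_b+C_0w_b]$ if $b$ is regular, and over $[0,\td_b+C_0w_b]$ otherwise. An irregular coordinate satisfies $e_b\asymp w_b\lesssim\omega$. At least one exists, so $\be\lesssim\min_be_b\lesssim\omega_*$ on this box.

Write $t_b=c_b+d_b\cos\vartheta_b$, where $c_b$ and $d_b$ are the midpoint and half-length of the interval. Then
\[
|\partial^2\be/\partial\vartheta_b^2|\le d_b^2\sin^2\!\vartheta_b\,|\partial_b^2\be|+d_b\,\partial_b\be.
\]
If $b$ is regular, then $d_b\le t_b$, and (\ref{E:deriv}) bounds the right side by $3\be\lesssim\omega$. Otherwise $d_b^2\sin^2\vartheta_b\le2d_bt_b$, and (\ref{E:deriv}) bounds it by $Cd_b\lesssim\omega$.

Convolve in each $\vartheta_b$ with a Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree at most $D/m$, with integral one and second moment $O(D^{-2})$. The result is an algebraic polynomial $F(t)$ of degree at most $D$. Taylor's formula in one angle at a time gives $|F-\be|\lesssim\omega/D^2$ on the box, and clearly $0\le F\lesssim\omega_*$.

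If $a$ is irregular, take $P_{a,x}=\{F(t)-F(t)|_{t_a=0}\}/t_a$. The error bound holds because $\be$ vanishes at $t_a=0$. Markov's inequality for derivatives of polynomials gives $|P_{a,x}|\lesssim D^2\omega_*/e_a$ on the box.

If $a$ is regular, then $t_a\asymp e_a$, and we apply the convolution to $r_a=\be/t_a$ instead. This function is $O(\omega_*/e_a)$ and has second angular derivatives $O(\omega/e_a)$, so the same two bounds hold.

In the variables $u$, the box contains $[0,1]^m$. A polynomial of degree at most $D$ that is bounded by one on $[0,1]^m$ has $\|\cdot\|_1\le C^D$, as is seen by expanding it in shifted Chebyshev polynomials.
\end{proof}

\begin{lemma}[Local fits]\label{L:fit}
Consider a local fit $\hat g$ on a cube $I$, from a Poisson sample of expected size $n'$. Suppose the responses have conditional mean $g$ and conditional variance at most $Ce$, and that $g$ is within uniform distance $d$ of $\Vc$ on $I$. Let $\Kc(x)=\sup\{Q(x)^2:Q\in\Vc,\int_IQ^2/e\le1\}$. Let $\mathcal{A}$ be the event (\ref{E:gram}), and let $\bar g$ be the mean of $\hat g$ given the covariates. Then
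\[
P(\mathcal{A}^c)\lesssim\frac{\sup_I(\Kc/e)}{n'},\qquad
\E\bigl[\I(\mathcal{A})(\bar g-g)^2(x)\bigr]\lesssim d^2\,\Kc(x)\int_I\frac1e,\qquad
\E(\hat g-\bar g)^2(x)\lesssim\frac{\Kc(x)}{n'}.
\]
If $e=1$, then $\Kc\asymp1/|I|$ and $P(\mathcal{A}^c)\lesssim\exp(-cn'|I|)$.
\end{lemma}

\begin{proof}
Let $\mathbf{q}$ be the vector of an orthonormal basis of $\Vc$ in $L^2(I,dx/e)$, so that $\Kc=|\mathbf{q}|^2$. Put $\hat\Gamma=(1/n')\sum_{X_i\in I}(\mathbf{q}\mathbf{q}'/e)(X_i)$. Its mean $\Gamma$ has eigenvalues at least $1/B$. The Poisson variance formula gives
\begin{equation}\label{E:frob}
\E\|\hat\Gamma-\Gamma\|_F^2=\frac1{n'}\int_I(\Kc/e)^2f\lesssim\frac{\sup_I(\Kc/e)}{n'}.
\end{equation}
Chebyshev's inequality proves the first bound. For $e=1$, apply Bernstein's inequality to each entry instead.

Write $g=Q+g_1$ with $Q\in\Vc$ and $|g_1|\le d$. On $\mathcal{A}$, the polynomial $\bar g-Q$ is the empirical projection of $g_1$. Thus
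\[
(\bar g-Q)^2(x)\le\frac{2B\,\Kc(x)}{n'}\sum_{X_i\in I}\frac{d^2}{e(X_i)}.
\]
Taking expectations and using $\Kc(x)\int_I1/e\ge1$ proves the second bound. On $\mathcal{A}$, the conditional variance of $\hat g(x)$ is at most $(C/n')\,\mathbf{q}(x)'\hat\Gamma^{-1}\mathbf{q}(x)\lesssim\Kc(x)/n'$. On $\mathcal{A}^c$ it is zero.
\end{proof}

\begin{lemma}[Estimating the polynomial]\label{L:multi}
Let $M$ be the largest integer with $2^{M(p+2\alpha)}\le\min(\ep^{-1/2},h^{-p/4})$, and let $D=\lfloor c_1\ell\rfloor$ for a sufficiently small constant $c_1\in(0,1]$. Then, at every $x$,
\[
\bigl|\E\hat P_a(x)-P_{a,x}(u(x))\bigr|\le\frac{\omega}{\ell^2e_a},\qquad
\bigl\{\E\hat P_a(x)^2\bigr\}^{1/2}\le\frac{h^{-p/4}\omega_*}{e_a}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:fit} to $V^{(l)}_{b,j}$ with $j\le M$, and drop the indices $b$ and $l$. Here $1/n'=D/n\lesssim\ep h^p$, $d\lesssim\ep2^{-j\alpha}$, and $\int_{I_j(x)}1/e\le2^{-jp}h^p/\ep$. Equation (\ref{E:width}) gives
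\begin{equation}\label{E:Kw}
\ep h^p\,\Kc_j\le2^{j(p+\alpha)}w^2.
\end{equation}
The second and third bounds of Lemma~\ref{L:fit} are therefore $O(2^{-j\alpha}w^2)$ and $O(2^{j(p+\alpha)}w^2)$.

Since $w\le e$, the geometric mean of the upper bounds (\ref{E:K}) and (\ref{E:Kw}) gives $\Kc_j/e\lesssim2^{j(p+\alpha/2)}h^{-p}\ep^{-1/2}$. Hence
\[
P(\mathcal{A}^c)\lesssim\ep^{1/2}2^{j(p+\alpha/2)}\le2^{-j\alpha/2}.
\]
As $|u|\le C_0$, we conclude that
\[
|\E V_j-u|\lesssim2^{-j\alpha/2},\qquad(\E V_j^2)^{1/2}\lesssim2^{j(p+\alpha)/2}.
\]

Put $d_j=\E(V_j-V_{j-1})$ for $j\le M$, and $d_{M+1}=u-\E V_M$. Then $u=\sum_{j\le M+1}d_j$ and $|d_j|\lesssim2^{-j\alpha/2}$. The factors in (\ref{E:mono}) come from independent subfolds. For a monomial of degree $k\le D$, the bias is thus at most
\[
\sum_{j_1+\dots+j_k>M}\ \prod_{l=1}^kC2^{-j_l\alpha/2}\le2^{-M\alpha/4}\Bigl(C\sum_{j\ge0}2^{-j\alpha/4}\Bigr)^k.
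\]
Likewise, its root mean square is at most
\[
\sum_{j_1+\dots+j_k\le M}\ \prod_{l=1}^kC2^{j_l(p+\alpha)/2}\le2^{M(p+\alpha)}\Bigl(C\sum_{j\ge0}2^{-j(p+\alpha)/2}\Bigr)^k.
\]
Multiply by the bound on $\|P_{a,x}\|_1$. The two quantities in the lemma are at most $C_2^D2^{-M\alpha/4}\omega_*/e_a$ and $C_2^D2^{M(p+\alpha)}\omega_*/e_a$, where $C_2$ does not depend on $c_1$. Since $M\asymp\ell$, we can choose $c_1$ so that $C_2^D\le2^{M\alpha/8}$. Both claims follow.
\end{proof}

\section{Proof of Theorem~\ref{T:upper}}

Fix a cell $a$ and a feature $\Psi$ with $|\Psi|\le1$. Let $\mu(x)=\E[\Psi(Y)\mid A=a,X=x]$. For one assignment of roles to the folds, define
\[
\Tc_a=\int\be(\delta)\mu f,\qquad
\tilde\Tc_a=\int\delta_a\hat r_a\,\mu f,\qquad
\hat\Tc_a=\frac1n\sum_{i\in\text{eval}}\I(A_i=a)\,\hat r_a(X_i)\Psi(Y_i).
\]
Put $v=1/(Nh_1^p)$. By (\ref{E:scales}) and (\ref{E:h1}), $v/\ep$ is at most a power of $\ell$, and $h_1^{2\alpha}\lesssim v$. Lemma~\ref{L:fit} with $e=1$ gives
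\begin{equation}\label{E:U}
|\E U_b-(\delta_b-\td_b)|\lesssim h_1^\alpha,\qquad\E\{U_b-(\delta_b-\td_b)\}^2\lesssim v.
\end{equation}
On $\mathcal{R}$ we have $\delta_b\asymp\td_b\asymp e_b$ for all $b$. There, (\ref{E:deriv}) yields
\begin{equation}\label{E:reg}
\delta_a|\partial_br_a(\td)|\lesssim1,\qquad\delta_a\{\partial_br_a(\td)\}^2\lesssim1/e_b.
\end{equation}

\paragraph{Part (1)} We bound three sources of error.

\textit{Bias.} Lemma~\ref{L:width} allows us to apply Lemma~\ref{L:poly} at $t=\delta(x)$. Together with Lemma~\ref{L:multi}, (\ref{E:U}) and (\ref{E:reg}), this gives
\[
|\E\tilde\Tc_a-\Tc_a|\lesssim\ell^{-2}\int\omega+h_1^\alpha\lesssim\xi_N+h_1^\alpha.
\]

\textit{Training variance.} The contribution of the $U_b$ to $\tilde\Tc_a$ is a sum of $h_1^{-p}$ independent terms, each with variance $O(h_1^{2p}v)$. Its variance is therefore $O(1/N)$. The contribution of $\hat P_a$ is a sum of $h^{-p}$ independent terms. Each has root mean square at most $Ch^{-p/4}\int_I\omega\lesssim\ep h^{3p/4}$, so the sum has variance $O(\ep^2h^{p/2})$.

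\textit{Evaluation variance.} Given the training fold, $\hat\Tc_a$ has mean $\tilde\Tc_a$ and variance at most $n^{-1}\int\delta_a\hat r_a^2f$. Since $\omega_*^2\le\omega e_a$, Lemma~\ref{L:multi} gives $\delta_a\E\hat P_a^2\lesssim h^{-p/2}\omega$. With (\ref{E:U}) and (\ref{E:reg}),
\begin{equation}\label{E:L2}
\E\int\delta_a\bigl\{\hat r_a-\I(\mathcal{R})r_a(\td)\bigr\}^2f\lesssim\sum_b\int\frac{w_b^2+v}{e_b}+h^{-p/2}\int\omega\lesssim\frac v\ep+\ep h^{-p/2}.
\end{equation}
Also, $r_a$ is bounded, and $\ep h^{-p/2}/N\lesssim\ep^2h^{p/2}$ by (\ref{E:scales}).

Combining these bounds,
\[
\E|\hat\Tc_a-\Tc_a|\lesssim\xi_N+h_1^\alpha+\ep h^{p/4}+N^{-1/2}(1+v/\ep)^{1/2}.
\]
We always have $\ep h^{p/4}=o(\xi_N)$. If $\alpha<p$, then $h_1^\alpha\asymp\xi_N$, and the last term is $o(\xi_N)$. If $\alpha\ge p$, then
\begin{equation}\label{E:small}
\xi_N+h_1^\alpha\lesssim\ep\ell^{-3/4}=o(N^{-1/2}),\qquad v/\ep\asymp\ell^{-1/4},\qquad\ep h^{-p/2}\to0.
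\end{equation}
In both cases, $\E|\hat\Tc_a-\Tc_a|\lesssim N^{-1/2}+\xi_N$.

Let $\hat F(\Psi)$ be the average of $\sum_s\gamma_s\hat\Tc_{sz}$ over the three rotations, and put $q=\E\be(\delta(X))\ge1/B$. Before clipping, $\bar\Phi_z=\hat F(\Phi)/\hat F(1)$. Considering separately whether $\hat F(1)\ge q/2$ gives
\begin{equation}\label{E:ratio}
|\bar\Phi_z-\lambda^{(z)}|\le\frac2q\bigl\{|\hat F(\Phi-\lambda^{(z)})|+|\hat F(1)-q|\bigr\}.
\end{equation}
The sum $\sum_s\gamma_s\Tc_{sz}$ equals 0 for $\Psi=\Phi-\lambda^{(z)}$ and equals $q$ for $\Psi=1$. The event that some pilot violates (\ref{E:pilot}) contributes $O(N^{-2})$ to the risk. This proves Part (1).

\paragraph{Part (2)} Fix $P$ and let $\alpha\ge p$. Since $\delta_b(x)>0$ and $|\td_b-\delta_b|\lesssim w_b\lesssim\sqrt\ep$, each $x$ eventually belongs to $\mathcal{R}$, and $\td(x)\to\delta(x)$. This holds uniformly over pilots satisfying (\ref{E:pilot}). Dominated convergence, (\ref{E:L2}) and (\ref{E:small}) give $\E\int\delta_a\{\hat r_a-r_a(\delta)\}^2f\to0$. Therefore
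\begin{equation}\label{E:eval}
\hat\Tc_a=\frac1n\sum_{i\in\text{eval}}\I(A_i=a)\,r_a(\delta(X_i))\Psi(Y_i)+(\tilde\Tc_a-\Tc_a)+o_p(N^{-1/2}).
\end{equation}

By (\ref{E:small}), the bias and the fluctuation due to $\hat P_a$ are $o_p(N^{-1/2})$. Hence
\[
\tilde\Tc_a-\Tc_a=\sum_b\int\psi_b\{U_b-(\delta_b-\td_b)\}f+o_p(N^{-1/2}),\qquad\psi_b=\I(\mathcal{R})\,\delta_a\mu\,\partial_br_a(\td).
\]
The functions $\psi_b$ converge boundedly to $\psi_b^*=\delta_a\mu\,\partial_br_a(\delta)$. By Lemma~\ref{L:fit}, the mean of $U_b$ given the covariates differs from $\delta_b-\td_b$ by $O(h_1^\alpha)$ in expected absolute value. Up to $o_p(N^{-1/2})$, the $b$th integral is thus
\[
\frac1n\sum_{i\in\text{train}}\hat\psi_b(X_i)\{\I(A_i=b)-\delta_b(X_i)\}.
\]
Here, in the notation of Lemma~\ref{L:fit}, $\hat\psi_b=\I(\mathcal{A})\,\mathbf{q}'\hat\Gamma^{-1}\int_I\mathbf{q}\psi_bf$ on each cube $I$ of side $h_1$.

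Let $\Pi$ be the projection in $L^2(f)$ onto piecewise polynomials on these cubes, so that $\Pi\psi_b=\mathbf{q}'\Gamma^{-1}\int_I\mathbf{q}\psi_bf$ on $I$. Then $|\hat\psi_b-\Pi\psi_b|\lesssim\min(1,\|\hat\Gamma-\Gamma\|_F)$ on $I$. By (\ref{E:frob}) and the Cauchy--Schwarz inequality,
\[
\E\,\frac1n\sum_{i\in\text{train}}(\hat\psi_b-\Pi\psi_b)^2(X_i)\lesssim\sqrt v\to0.
\]
Moreover, $\|\Pi\psi_b-\psi_b^*\|\le\|\psi_b-\psi_b^*\|+\|\Pi\psi_b^*-\psi_b^*\|\to0$ in $L^2(f)$, because $h_1\to0$. The residuals are independent and centered given the covariates. So we may replace $\hat\psi_b$ by $\psi_b^*$ at a cost of $o_p(N^{-1/2})$.

The function $r_a$ is homogeneous of degree zero, so $\sum_b\delta_b\partial_br_a(\delta)=0$. In addition, $\delta_a\partial_br_a=\partial_b\be-\I(a=b)r_a$ and $\partial_b\be=\rho_b^2$. Consequently,
\[
\sum_b\psi_b^*\{\I(A=b)-\delta_b\}=\mu\{\rho_A^2-\I(A=a)r_a\}.
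\]
Each fold serves once for training and once for evaluation. By (\ref{E:eval}), the average of $\hat\Tc_a$ over the rotations equals
\begin{equation}\label{E:lin}
\frac1{3n}\sum_i\Bigl[\I(A_i=a)\,r_a(\delta(X_i))\{\Psi(Y_i)-\mu(X_i)\}+\rho_{A_i}(\delta(X_i))^2\mu(X_i)\Bigr]+o_p(N^{-1/2}),
\end{equation}
where $i$ ranges over all three folds.

Take $\Psi=\Phi-\lambda^{(z)}$ and $a=(s,z)$, multiply by $\gamma_s$, and sum over $s$. The summand becomes $q\varphi_z$, which is bounded and centered. Adding the $O_p(N^{2/3})$ unused subjects changes the sum by $o_p(N^{1/2})$. Since $3n/N\to1$ and $\hat F(1)\to q$ in probability, the expansion holds before clipping. Clipping is eventually inactive if $0<\lambda^{(z)}<1$. Otherwise $\varphi_z=0$ almost surely, and clipping only reduces the error.

Finally, homogeneity gives $\Tc_a=\int\be(\delta_1f,\dots,\delta_mf)\,\mu$. Differentiating along a submodel with bounded score shows that the bracket in (\ref{E:lin}), once centered, is the gradient of $\Tc_a$. By the quotient rule, $\varphi_z$ is the gradient of $\lambda^{(z)}$ in the nonparametric model. \qed

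\section{Proofs of Propositions~\ref{P:smooth} and~\ref{P:dml}}

\begin{proof}[Proof of Proposition~\ref{P:smooth}]
The function $\be$ is increasing and homogeneous of degree one. Hence
\[
\be(t)\le\be(t_1+\tau,\dots,t_m+\tau)\le\bigl(1+\tau/\min_at_a\bigr)\be(t).
\]
It follows that $\be\ge\eta_\tau\ge\be\,(1-\sum_a\tau/t_a)\ge\be-\tau/\pi_*^2$. The first inequality gives $\mathcal{Q}(\eta_\tau)\ge N\E\eta_\tau$, which proves the ESS bound. It also follows that $\E\eta_\tau\ge1/(2B)$ for the stated $\tau$.

In both cases of the proposition, $\eta(t)/t_a$ is smooth up to the boundary of the simplex. For $m=2$, for example, $\be(t)/t_1=t_2/(\pi_1^2t_2+\pi_2^2t_1)$. Extend it to a compactly supported $C^2$ function on $\mathbb{R}^m$, denoted by $r_a$ in this proof.

Use the three folds of Section~\ref{S:weights} and local fits of the cell indicators with $e=1$. Let $\td$ be the pilot fit on cubes of side of order $N^{-1/(2\alpha+p)}$. Let $\hat\delta$ be the training fit on cubes of side $h_2$, where $Nh_2^p\asymp\ell$ is large enough that (\ref{E:gram}) fails with probability $O(N^{-2})$. Take
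\[
\hat r_a=r_a(\td)+\nabla r_a(\td)'(\hat\delta-\td).
\]
Given the pilot, Taylor's formula and Lemma~\ref{L:fit} bound the bias of $\hat\Tc_a$ by $C(\|\td-\delta\|_2^2+h_2^\alpha+N^{-2})$. Independence across cubes bounds the training variance by $C(N^{-1}+h_2^{2\alpha})$. The evaluation variance is at most $C(1+\|\td-\delta\|_2^2)/N$. Lemma~\ref{L:fit} also gives
\[
\E\|\td-\delta\|_2^2\lesssim N^{-2\alpha/(2\alpha+p)}\le N^{-1/2}+N^{-\alpha/p}.
\]
Inequality (\ref{E:ratio}), with $\eta$ in place of $\be$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:dml}]
Write $\rho_b=\rho_b(\delta)$ and $\hat\rho_b=\rho_b(\hat\delta)$. We have $\sum_b\pi_b\rho_b=\sum_b\pi_b\hat\rho_b=1$ and $\delta_b\rho_b=\pi_b\be(\delta)$. Therefore
\begin{equation}\label{E:pyth}
\sum_b\delta_b\rho_b^2=\be(\delta),\qquad\sum_b\delta_b(\hat\rho_b^2-\rho_b^2)=\sum_b\delta_b(\hat\rho_b-\rho_b)^2.
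\end{equation}
Add the second identity to its version with $\delta$ and $\hat\delta$ interchanged. Since the weights are at most $1/\pi_*$,
\[
\sum_b(\delta_b+\hat\delta_b)(\hat\rho_b-\rho_b)^2=\sum_b(\delta_b-\hat\delta_b)(\hat\rho_b^2-\rho_b^2)\le\frac2{\pi_*}\sum_b|\delta_b-\hat\delta_b|\,|\hat\rho_b-\rho_b|.
\]
The Cauchy--Schwarz inequality then yields
\[
\E(\hat\rho_A-\rho_A)^2\le\frac4{\pi_*^2}\,\E\sum_b\frac{(\delta_b-\hat\delta_b)^2}{\delta_b+\hat\delta_b}\le\frac{8H^2}{\pi_*^2}.
\]

Hold the estimates fixed. By (\ref{E:pyth}), the estimated numerator of (\ref{E:eif}), evaluated at the true $\lambda^{(z)}$, has mean
\[
\theta_z^{-1}\E\bigl[\I(Z=z)(\hat\rho_A-\rho_A)(\mu_A-\hat\mu_A)\bigr]+\E\Bigl[(\hat\rho_A-\rho_A)^2\Bigl(\sum_s\gamma_s\hat\mu_{sz}-\lambda^{(z)}\Bigr)\Bigr].
\]
This is $O(H\Delta+H^2)$. Because $\E[\rho_A^4\mid X]\lesssim\be(\delta)\lesssim\delta_a$ for every $a$, the estimated and true numerators differ by $O(H+\Delta)$ in $L^2$. By Chebyshev's inequality within each fold, their centered sample means differ by $o_p(N^{-1/2})$. The estimating equation is linear in $\lambda$, with slope $-N^{-1}\sum_i\hat\rho_{A_i}(X_i)^2=-\E\be(\delta(X))+o_p(1)$. Solving it proves the claim.
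\end{proof}

\end{document}
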